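# THE PRICE OF AN UNKNOWN ε-LIPSCHITZ MATRIX: DOUBLY LOGARITHMIC BOUNDS FOR FIXED DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that is Lipschitz in the metric of a known matrix, up to noise of size $\epsilon$, can be approximated to within $2\epsilon$ from $O(N)$ samples, where $N$ is the order of a covering number. We ask what remains of this guarantee on the cube, in fixed dimension, when the design is chosen in advance and the singular vectors of the matrix are unknown. Raise the singular values below $\epsilon$ to $\epsilon$, and let $\kappa$ be the resulting condition number. We show that every design of at most $BN$ points, $B\ge1$, has worst-case error at least a constant times $\epsilon\log(2+\log\kappa/\log 2B)$. When the raised singular values take at most two values, we construct designs of $O(BN)$ points that attain this bound. This case includes ridge functions of any number of linear forms and every spectrum in two dimensions. For such spectra, bounded $B$, and large $\kappa$, the price of not knowing the matrix is a factor of exact order $\log\log\kappa$. The designs that pay only this price must be clustered.

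**Key words.** Lipschitz matrix, ridge function, design of computer experiments, computational noise, information based complexity, Furstenberg set

**AMS subject classifications.** 41A63, 62K05, 68Q25

## 1. Introduction.

The runs of an expensive simulation are often chosen in one batch, before anything is known about the directions in which its output varies. Hokanson and Constantine [9] describe these directions by a Lipschitz matrix $\mathbf L\in\mathbb R^{m\times m}$. For outputs with computational noise they use the $\epsilon$-Lipschitz class [9, eq. (2.7)]

$$\mathcal L_\epsilon(\mathcal D,\mathbf L):=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(x')|\le\epsilon+\|\mathbf L(x-x')\|_2\ \ \forall x,x'\in\mathcal D\}.\tag{1.1}$$

They show that without noise, the cost of approximation to within $\epsilon$ is the $\epsilon$-covering number of $\mathbf L\mathcal D$ [9, Thm. 6.2]. The same design gives error at most $2\epsilon$ on (1.1). However, this design depends on $\mathbf L$, which is itself estimated from samples. Here we determine how far the guarantee extends to designs that cannot use the singular vectors of $\mathbf L$.

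Throughout, $\mathcal D=[-1,1]^m$, $m\ge2$, and $\epsilon>0$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$. Given $\sigma_1\ge\dots\ge\sigma_m\ge0$, let $\mathcal F_\epsilon(\sigma)$ be the union of the classes (1.1) over all $\mathbf L$ with these singular values. Set

$$\ell_i:=\frac{\epsilon}{\max(\epsilon,\sigma_i)},\qquad N:=\prod_{i=1}^m\frac1{\ell_i},\qquad\kappa:=\frac{\ell_m}{\ell_1}.$$

Since $\mathcal D$ lies between two balls, $N$ is comparable to the $\epsilon$-covering number of $\mathbf L\mathcal D$. A *design* is a finite set $\mathcal X\subset\mathcal D$. The best reconstruction from its samples is the midpoint of the values consistent with the data [13]. Its worst-case error is

$$\operatorname{err}(\mathcal X):=\tfrac12\sup\{|f(x)-f'(x)|:\ x\in\mathcal D,\ \ f,f'\in\mathcal F_\epsilon(\sigma),\ \ f=f'\text{ on }\mathcal X\}.$$

For an oversampling factor $B\ge1$, our results are governed by

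$$\Lambda(\kappa,B):=\log\Big(2+\frac{\log\kappa}{\log 2B}\Big).\tag{1.2}$$

In section 2 we show that, for every spectrum, $|\mathcal X|\le BN$ implies $\operatorname{err}(\mathcal X)\ge c\epsilon\Lambda(\kappa,B)$. In sections 3 and 4 we construct designs with $|\mathcal X|\le CBN$ and $\operatorname{err}(\mathcal X)\le C\epsilon\Lambda(\kappa,B)$, provided the spectrum is *two-level*: each $\ell_i$ equals $\ell_1$ or $\ell_m$. In section 5 we specialize to matrices of rank at most $r<m$ and norm at most one. There, for a large fixed $A$ and small $\epsilon$, error $A\epsilon$ costs

$$\epsilon^{-r-\exp(-\Theta(A))}\quad\text{samples.}\tag{1.3}$$

The double logarithm cannot be reached by spreading the samples evenly. Corollary 2.3 shows that a design spread evenly in the metrics of just two suitably oriented matrices loses a factor of order at least $\log\kappa$. The loss is a distance in a graph whose edges include the samples. Our designs shorten this distance through a hierarchy of high-degree vertices, the mechanism behind doubly logarithmic distances in power-law random graphs [2]. The difficulty is that one point set must provide this hierarchy for every pair of matrices, including nearly equal ones, and up to the boundary of the cube.

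The closest earlier work concerns ridge functions with unknown directions. Cohen et al. [3] and Doerr and Mayer [6] recover them on the cube using adaptive samples and profiles smoother than Lipschitz. The latter also show that constants exponential in $m$ are unavoidable in their setting. Fornasier, Schnass, and Vybíral [7] use random finite differences under smoothness and nondegeneracy assumptions. On the ball, even the exponent of convergence deteriorates with $m$ [11]. For unknown structure aligned with the coordinate axes, see [1, 4]. We know of no published sharp bound for fixed designs on $\mathcal F_\epsilon(\sigma)$. The elementary baseline treats $f-f'$ as a function of $2r$ linear forms and samples the $2r$-dimensional faces of $\mathcal D$, which gives the exponent $\min(2r,m)$ in place of that in (1.3).

## 2. A Lower Bound for Every Design.

In this section we bound the error below by a graph distance, and then show that no design makes this distance small for all pairs of matrices. The two functions equal to $\pm\epsilon$ at one unsampled point and zero elsewhere show that

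$$\operatorname{err}(\mathcal X)\ge\epsilon.\tag{2.1}$$

**2.1. The Cell Graph.** Let $\mathbf Q$ be orthogonal with rows $q_i^\top$. A *$\mathbf Q$-cell* is the set of points of $\mathbb R^m$ sharing an index $(\lfloor q_i^\top x/\ell_i\rfloor)_{i=1}^m$. It has volume $1/N$.

Given $\mathbf Q$ and $\mathbf Q'$, form a graph on the disjoint union of the $\mathbf Q$-cells and the $\mathbf Q'$-cells. Cells of the same kind are adjacent if their indices are at $\ell^1$ distance one. Cells of different kinds are adjacent if they share a point of $\mathcal X$. Paths in this graph are discrete versions of the alternating paths of Diliberto and Straus [5].

**Lemma 2.1.** *If the two cells containing some $x\in\mathcal D$ are at distance at least $k\ge2$, then $\operatorname{err}(\mathcal X)\ge k\epsilon/(10m)$.*

*Proof.* Give each cell the value $\epsilon/(5m)$ times the smaller of $k$ and its distance from the $\mathbf Q$-cell of $x$. Let $f$ and $f'$ assign to each point the value of its $\mathbf Q$-cell and its $\mathbf Q'$-cell, respectively. With $\mathbf\Sigma=\operatorname{diag}(\sigma)$, the $\mathbf Q$-cells of $p,p'\in\mathcal D$ are at distance at most

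$$m+\sum_i(1+\sigma_i/\epsilon)\,|q_i^\top(p-p')|\le3m+\sqrt m\,\|\mathbf{\Sigma Q}(p-p')\|_2/\epsilon.$$

Hence $f\in\mathcal L_{3\epsilon/5}(\mathcal D,\mathbf{\Sigma Q})$, and likewise $f'\in\mathcal L_{3\epsilon/5}(\mathcal D,\mathbf{\Sigma Q}')$. On $\mathcal X$ we have $|f-f'|\le\epsilon/5$, so redefining $f'$ to equal $f$ there leaves it in $\mathcal F_\epsilon(\sigma)$. As $k\ge2$, the point $x$ is not in $\mathcal X$, and $f'(x)-f(x)=k\epsilon/(5m)$. □

Fix $c_0\in(0,1)$ such that $|q_1^\top q'_m|\ge c_0$ with probability at least $1/2$ for independent, uniformly random $\mathbf Q,\mathbf Q'$. We call a pair satisfying this inequality *crossed*.

**Lemma 2.2.** *For a crossed pair there is a set $\Gamma_0$ of at most $C_1N/\kappa$ $\mathbf Q$-cells such that at least $N/C_1$ $\mathbf Q'$-cells share a point of $\mathcal D$ with a member of $\Gamma_0$.*

*Proof.* Let $\Gamma_0$ consist of the $\mathbf Q$-cells meeting $\mathcal S=\{x\in\mathcal D:q_1^\top x\in\ell_m\mathbb Z\}$. Their first index takes $O(1/\ell_m)$ values, and for $i\ge2$ their $i$th index takes $O(1/\ell_i)$ values. So $|\Gamma_0|=O(N/\kappa)$.

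If $\|x\|_2\le c_0/2$, then $x+tq'_m\in\mathcal S$ for some $|t|\le\min(\ell_m/c_0,1/2)$. This displacement changes only the last index of the $\mathbf Q'$-cell, and changes it by $O(1)$. By volume, the ball of radius $c_0/2$ meets at least $cN$ $\mathbf Q'$-cells. Hence so does $\mathcal S$, with a smaller $c$. □

Let $\Gamma_k$ be the set of cells within distance $k$ of $\Gamma_0$. The two lemmas give, for $k\ge1$,

$$|\Gamma_k|<N/C_1\quad\Longrightarrow\quad\operatorname{err}(\mathcal X)\ge k\epsilon/(10m).\tag{2.2}$$

**Corollary 2.3.** *If, for some crossed pair, no cell contains more than $B\ge1$ points of $\mathcal X$, then $\operatorname{err}(\mathcal X)\ge c\epsilon\log\kappa/\log2B$.*

*Proof.* Here $|\Gamma_k|\le(2m+1+B)^kC_1N/\kappa$. Apply (2.2), using (2.1) when $\log\kappa/\log 2B$ is bounded. □

**2.2. Clustered Designs.** For a general design we separate the clustered points, which occupy few cells, from the others, which rarely share a cell. The second estimate below is a discrete form of Kaufman's energy argument for projections [10]. Let $G:=2+\log_2\kappa$.

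**Lemma 2.4.** *For each $\lambda\ge1$ the points of $\mathcal X$ can be labeled heavy or light so that:*

(a) *for every $\mathbf Q$, the heavy points occupy $O(G|\mathcal X|/\lambda)$ $\mathbf Q$-cells;*

(b) *for uniformly random $\mathbf Q$, the sum over $\mathbf Q$-cells of the squared number of light points has expectation $O(G\lambda|\mathcal X|)$.*

*Proof.* We use the scales $t=2^{-j}\ell_m$, $0\le j\le\lceil\log_2\kappa\rceil$, of which there are at most $G$. Let $\nu(t)=\prod_i\max(1,t/\ell_i)$. At each scale, tile $\mathbb R^m$ by cubes of side $t$. Call a cube heavy if it contains more than $\lambda\nu(t)$ points of $\mathcal X$, and call a point heavy if it lies in a heavy cube. There are at most $|\mathcal X|/(\lambda\nu(t))$ heavy cubes of side $t$, and each meets $O(\nu(t))$ cells. This proves (a).

If $\|p-p'\|_2\ge t$, then $p$ and $p'$ share a cell with probability $O(1/\nu(t))$. Indeed, this requires the uniformly distributed unit vector $\mathbf Q(p-p')/\|p-p'\|_2$ to lie in the centered box with half-widths $\min(1,\ell_i/t)$. That box has volume $2^m/\nu(t)$ and contains the segments joining all such vectors to the origin.

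Now fix a light point $p$. Only points within $\sqrt m\,\ell_m$ of $p$ can share its cell. Assign each such light point $p'$ to the largest scale $t\le\|p-p'\|_2$. If there is none, assign it to the smallest scale, where $\nu(t)=1$. The points assigned to $t$ lie in $O(1)$ cubes of side $t$, none of them heavy. So there are $O(\lambda\nu(t))$ of them, and in expectation $O(\lambda)$ share the cell of $p$. Summing over $t$ and $p$ proves (b). □

**Theorem 2.5.** *For every $\sigma$, $\epsilon>0$, and $B\ge1$, every design with $|\mathcal X|\le BN$ satisfies*

$$\operatorname{err}(\mathcal X)\ge c\,\epsilon\,\Lambda(\kappa,B).$$

*Proof.* Let $W=C_2GB$ with $C_2$ large, and let $\lambda_j=\kappa^{3^{-j}}$. Suppose $k\ge1$ is an integer with $\lambda_k\ge W^3$; then $k\le G$. Apply Lemma 2.4 with each of $\lambda_1,\dots,\lambda_k$. By Markov's inequality and a union bound over $2k$ events, there is a crossed pair for which each sum of squares in Lemma 2.4(b) is $O(G^2\lambda_jBN)$, for both $\mathbf Q$ and $\mathbf Q'$.

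We claim that $|\Gamma_j|\le W^2N/\lambda_j$ for $0\le j\le k$. Lemma 2.2 gives the case $j=0$. Assume the claim for some $j<k$ and use the labels for $\lambda=\lambda_{j+1}$, noting that $\lambda_j=\lambda^3$. By the Cauchy–Schwarz inequality, the number of incidences between light points and cells of $\Gamma_j$ is at most

$$\big(|\Gamma_j|\cdot CG^2\lambda BN\big)^{1/2}\le CGBWN/\lambda.$$

Each incidence adds at most one cell to $\Gamma_{j+1}$. Counting also the neighbors of the same kind and the cells containing heavy points, we obtain

$$|\Gamma_{j+1}|\le\frac{(2m+1)W^2N}{\lambda^3}+\frac{CGBWN}{\lambda}+\frac{CGBN}{\lambda}\le\frac{W^2N}{\lambda}$$

when $C_2$ is large. This proves the claim.

Thus $|\Gamma_k|\le N/W<N/C_1$. Taking the largest admissible $k$ in (2.2), or using (2.1) if there is none, gives

$$\operatorname{err}(\mathcal X)\ge c\epsilon\log(2+\log\kappa/\log W).$$

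Let $u=\log\kappa/\log2B$. If $u\le1$, the theorem follows from (2.1). Otherwise

$$\log W\le C\big(\log 2B+\sqrt{\log\kappa}\big)\le C\sqrt{\log\kappa\,\log2B},$$

so $\log\kappa/\log W\ge c\sqrt u$, and the theorem follows. □

## 3. A Planar Design.

The upper bound rests on a routing problem in the plane. Suppose $f(w,y)$ depends only on $w-ay$, that $f'(w,y)$ depends only on $w-(a-K)y$, and that $f=f'$ on the line $y=0$. Put $g(s)=f(z+Ks,0)$. If $f=f'$ also at $(z+Ks+ay,\,y)$, then $g(s)=g(s+y)$. So a sample at height $y$ permits a jump of length $y$, and we want a few jumps to join any two arguments.

To formalize this, fix an integer $n\ge1$ and a finite set $Y\subset\mathbb R^2$. The *parameters* are integers $z,a\in[-n,n]$ and $K\in[1,n]$. A height $y$ is *available at* $s$ if $Y$ contains a point $(w,y)$ with

$$|w-(z+Ks+ay)|\le1.$$

Two numbers $s,t\in[-1,3]$ are joined by a *step* if $|t-s|\le1/K$, and by a *jump* if $t-s$ is available at $s$. A *move* is a step or a jump, taken in either direction. Every jump has $|z+Ks+ay|\le8n$. Hence the *full row* $\{(w,y):w\in\mathbb Z,\ |w|\le8n\}$ permits all jumps of length $y$.

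We build $Y$ from three parts. A periodic pattern reaches polylogarithmically many points. Sparse clusters, which we call hubs, square the size of the reachable set repeatedly. Random points link the hubs. All constants in this section are absolute.

**3.1. A Periodic Pattern.** The first part must work for all parameters, although a short path sees very few samples. Periodicity leaves few cases to check, and a suitable drift keeps a path from seeing the same part of the pattern twice.

**Lemma 3.1.** *For each sufficiently large integer $J$ there are an integer $R\ge J$ and a set of $O(n+J^2)$ points such that, for all parameters, any $s,t\in[0,1]$ with $t-s\in\mathbb Z/R$ are joined by $O(\log J)$ moves.*

Here $\mathbb Z/R$ denotes the integer multiples of $1/R$.

*Proof.* Let $T=\lceil C\log J\rceil$ with $C$ large, $R=J(T+1)$, and $P=J^2$. For large $J$ we have $R\le P$ and $2JT^2\le P$. For residues $w$ modulo $P$ and $0\le j<J$, take independent bits $\xi(w,j)$, each equal to one with probability $1/J$. Our set consists of the full row at height $J/R$ and the points $(w,j/R)$ with $w\in\mathbb Z$, $|w|\le8n$, and $\xi(w,j)=1$. With probability at least $1/2$, at most $2P$ bits equal one, and then the set has $O(n+P)$ points.

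If $K<T$, steps suffice, so assume $K\ge T$. Fix $s\in[0,1]$. For a sign $\omega$ and integers $0\le i\le T$ and $0\le j,k<J$, define

$$s_{i,k}=s+\frac{Ji+k}R+\frac{\omega i}K\in[-1,3],\qquad w(i,k,j)=\Big\lfloor z+Ks_{i,k}+\frac{aj}R\Big\rfloor\bmod P.$$

For each sign, the array $w$ depends only on the residues of $\lfloor R(z+Ks)\rfloor$, $K$, and $a$ modulo $RP$. So there are at most $J^{12}$ cases.

We claim that in each case one of the signs satisfies

$$w(i,k,j)\ne w(i',k',j)\quad\text{for all }0\le i'<i<T\text{ and all }j,k,k'.\tag{3.1}$$

A failure for $\omega=1$ gives $Kh/R=Pq-e$ with $q\in\mathbb Z$, $0<e<T$, and $h=J(i-i')+k-k'\in[1,JT]$. A failure for $\omega=-1$ gives $Kh'/R=Pq'+e'$ with the same bounds. Eliminating $K$ yields

$$P(qh'-q'h)=eh'+e'h\in(0,2JT^2).$$

This is impossible because $2JT^2\le P$. Fix a sign satisfying (3.1).

Given $0\le k_0<J$, let $S_0=\{k_0\}$ and

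$$S_{i+1}=S_i\cup\{(k+j)\bmod J:\ k\in S_i,\ \xi(w(i,k,j),j)=1\}.$$

If $k\in S_i$, then $s_{i,k}$ is reached from $s_{0,k_0}$ in at most $3i$ moves. In each round we jump by $j/R$ (or take $j=0$ and stay), jump by $J/R$ if $k+j<J$, and step by $\omega/K$.

By (3.1), different rounds use different bits. Condition on the earlier rounds, suppose $b=|S_i|\le J/2$, and let $Z=|S_{i+1}|-b$. Each residue outside $S_i$ is added if any of $b$ distinct bits equals one. Hence

$$\mathbb EZ\ge\tfrac J2\big(1-e^{-b/J}\big)\ge b/4.$$

Also, $Z$ is at most a sum of $b$ binomial variables with parameters $(J,1/J)$, so $\mathbb EZ^2\le2b^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge b/8)\ge1/128$.

Growth by a factor $9/8$ can occur at most $9\log J$ times. By Chernoff's bound, for large $C$ we have $|S_T|>J/2$ except with probability $J^{-14}$. A union bound shows that some choice of bits, with at most $2P$ ones, achieves this for every case and every $k_0$.

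Any two of the final sets then intersect, so $s$ is joined to $s+k/R$ in at most $6T$ moves whenever $0\le k<J$. For general $t>s$, first make at most $T+1$ jumps of length $J/R$. □

**3.2. Hubs.** Next we need a sparse set that, for every slope, offers many heights at one location. We adapt the heights in Wolff's construction of small Furstenberg sets [14]; see also [12, sec. 2]. To combine these heights we use repeated differences, as in work on sumsets of convex sequences [8].

**Lemma 3.2.** *Let $d$ be a sufficiently large integer and let $d^{11}\le K_0\le n$. There is a set of $O(n/d)$ points with the following property. For all parameters with $K_0\le K<2K_0$ there is a closed interval $I\subset[0,2]$ of length $d^{-7}$ such that, for any $s,t\in I$, a point within $d^{-22}$ of $t$ is reached from $s$ in $O(1)$ moves.*

*Proof.* Let $\alpha=d^{-2}$ and $h=\alpha K_0$. For integers $d\le p\le3d$ define

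$$y_p=\frac{d^{-6}}{p+\alpha},\qquad E_p=\Big\{w\in\mathbb R:\operatorname{dist}\Big(\frac{(p+\alpha)w}h,\mathbb Z\Big)\le2\alpha\Big\}.$$

From the full row at height $y_p$, keep the points within distance one of $E_p$. The set $E_p$ has period at most $n$ and density $4\alpha$, and its intervals have length at least $K_0d^{-5}\ge1$. So we keep $O(\alpha n)$ points per row and $O(n/d)$ in total.

As $s_0$ ranges over $[0,1]$, the number $v=(z+Ks_0)/h$ ranges over an interval of length at least $d^2$. We can therefore choose $s_0$ so that $v\in\mathbb Z$ and $\alpha v+ad^{-6}/h$ is within $\alpha$ of an integer. Now

$$\frac{(p+\alpha)(z+Ks+ay_p)}h=pv+\Big(\alpha v+\frac{ad^{-6}}h\Big)+\frac{(p+\alpha)K(s-s_0)}h.$$

If $|s-s_0|\le d^{-6}$, the last term has magnitude at most $8d^{-3}\le\alpha$. Thus every $y_p$ is available at every such $s$.

It remains to combine these jumps. For $0\le j\le16$ let

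$$D_j(p)=\frac{j!}{\prod_{i=0}^j(p+i+\alpha)},\qquad\text{so that}\qquad D_j(p)-D_j(p+1)=D_{j+1}(p)\quad(j\le15).$$

For $j\le15$ and $d\le p\le2d$, the number $D_j(d)-D_j(p)$ is a signed sum of $O(1)$ terms $D_0(p')$ with $d\le p'\le3d$. As $p$ runs from $d$ to $2d$, it increases from zero in increments between $cd^{-j-2}$ and $Cd^{-j-2}$, and so ends at $cd^{-j-1}$ or more. Adding or subtracting $O(1)$ of these numbers therefore reduces any number of size $O(d^{-j-1})$ to one of size $O(d^{-j-2})$.

Doing this for $j=0,\dots,15$ approximates any number in $[-1/d,1/d]$ to within $O(d^{-17})$, which is at most $d^{-16}$ for large $d$. After multiplying by $d^{-6}$, any number in $[-d^{-7},d^{-7}]$ is within $d^{-22}$ of a signed sum of $O(1)$ heights $y_p$.

Take $I=[s_0,s_0+d^{-7}]$. Since $y_p\le d^{-7}$, a path of $O(1)$ such jumps from a point of $I$ stays within $d^{-6}$ of $s_0$, where all of them are available. □

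**3.3. Linking the Hubs.** We now combine the two constructions.

**Theorem 3.3.** *For every integer $n\ge1$ and every $B\ge1$ there is a set $Y_n$ of $O(Bn)$ points such that, for all parameters, any $s,t\in[0,1]$ are joined by $O(\Lambda(n,B))$ moves.*

*Proof.* For bounded $n$ steps suffice, so assume $n$ is large. Let $d_0=\lceil\max(B,\log^2n)\rceil$ and $d_{j+1}=d_j^2$.

If $B\le\log^2n$, include the set of Lemma 3.1 with $J=2d_0^{11}$. In this case $\log J=O(\log\log n)=O(\Lambda(n,B))$. Otherwise let $R=d_0^{12}$ and include the full rows at heights $q/d_0^i$ for $1\le q\le d_0$ and $1\le i\le12$. By expansion in base $d_0$, twelve jumps then realize any multiple of $1/R$ in $[0,1]$.

In both cases we have used $O(Bn)$ points, $R\ge2d_0^{11}$, and points of $[0,1]$ differing by a multiple of $1/R$ are joined by $O(\Lambda(n,B))$ moves. If $K\le R$, one more step proves the theorem. So we need only consider $K>R$.

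For each power of two $K_0\le n$ and each $j$ with $d_j^{11}\le K_0$, include the set of Lemma 3.2 with $d=d_j$. This adds $O(n\log n\sum_jd_j^{-1})=O(n)$ points. Given the parameters, choose $K_0$ with $K_0\le K<2K_0$; then $K_0\ge d_0^{11}$. Let $k$ be the largest index with $d_k^{11}\le K_0$, and let $I_0,\dots,I_k$ be the corresponding intervals. Since $2^k\le\log n/\log2B$, we have $k=O(\Lambda(n,B))$. Since $K<2d_k^{22}$, any two points of $I_k$ are joined by $O(1)$ moves.

For $s\in\mathbb Z/K$ we define pairs $(S,I)$ as follows.

- If $s\in[0,1]$, take $S=(s+\mathbb Z/R)\cap[0,1]$ and $I=I_0$.
- If $s\in I_j$ with $j<k$, apply Lemma 3.2 to targets spaced $3d_j^{-22}$ apart. This gives a set $S$ of at least $d_j^{15}/3$ points, each reached from $s$ in $O(1)$ moves. Take $I=I_{j+1}$.

In both cases the points of $S$ are at least $1/K$ apart; in the second we use $K\ge d_{j+1}^{11}=d_j^{22}$. Writing $|I|$ for length, we also have $|S||I|\ge\frac13\log^2n$. Over all parameters there are $O(n^5)$ such pairs.

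Finally, add $n$ independent uniform points from $[-8n,8n]\times[-4,4]$. For each pair, the region

$$\{(z+Ku+a(t-u),\ t-u):\ u\in S+[0,1/K),\ t\in I\}$$

lies in this rectangle. Its area is $|S||I|$, because the map from $(u,t)$ has Jacobian $K$. The region is missed with probability at most $\exp(-\log^2n/384)$, so some choice of the points meets every region.

A point in the region gives a step and a jump from $S$ into $I$. One more step reaches $I\cap(\mathbb Z/K)$, since $|I|\ge1/K$. Thus every point of $[0,1]$ reaches $I_0$ in $O(\Lambda(n,B))$ moves, and then each of $I_1,\dots,I_k$ in $O(1)$ further moves. Joining two such paths in $I_k$ completes the proof. □

## 4. Designs on the Cube.

In this section we assemble copies of the planar design into a design on $\mathcal D$. Suppose the spectrum is two-level. Fix $1\le r<m$ with $\ell_1=\dots=\ell_r$ and $\ell_{r+1}=\dots=\ell_m$, so that $N=\kappa^r\ell_m^{-m}$.

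Cut $\mathcal D$ into $\lceil1/\ell_m\rceil^m$ equal cubes, rescale one of them to $[0,2]^m$, and divide function values by $\epsilon$. With $n=2\lceil\kappa\rceil$, each $f\in\mathcal F_\epsilon(\sigma)$ then satisfies

$$|f(x)-f(x')|\le C\big(1+n\operatorname{dist}(x-x',V)\big)\qquad\forall x,x'\in[0,2]^m,\tag{4.1}$$

where $V$ is spanned by the last $m-r$ right singular vectors of its matrix. In particular, $f$ changes by $O(1)$ along $V$ and over distances $O(1/n)$.

Let $f'$ satisfy (4.1) with a subspace $V'$ of the same dimension. Write $\phi=f-f'$ and $\Lambda=\Lambda(\kappa,B)$. We construct $O(Bn^r)$ points, independent of $V$ and $V'$, such that if $\phi$ vanishes on them then $\phi=O(\Lambda)$ on $[0,1]^m$.

**4.1. Local Patches.** For $p\in(0,2]^m$ let

$$\|v\|_p=\max_i|v_i|/p_i,\qquad\mu(p)=\min_ip_i,$$

and let $\operatorname{dist}_p$ denote distance in this weighted norm. Write $\mathbf 1=(1,\dots,1)^\top$.

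Let $\delta\in(0,1)$ be a small constant, fixed in the proof below. The *centers* are the points $o$ with coordinates in $\{2(1+\delta)^{-k}:k=0,1,\dots\}$ and $\mu(o)\ge1/n$. For each center set

$$n_1=\lceil n\mu(o)\rceil,\qquad n_2=\dots=n_r=n,\qquad h_j=-\delta o_je_j\quad(1\le j\le m),$$

where $e_j$ is the $j$th coordinate vector. A *frame* is a list $b_1,\dots,b_r$ of vectors from $\{\mu(o)\mathbf 1\}\cup\prod_i\{0,o_i\}$. For every center, every frame, and all $i\le r$ and $j\le m$, the design contains the points

$$o+\sum_{k=1}^rw_k\frac{b_k}{n_k}+yh_j\tag{4.2}$$

of the following two types:

- $y=0$, and every $w_k$ is an integer in $[-n_k,n_k]$;
- $(w_i,y)$ or $(-w_i,y)$ belongs to the set $Y_{n_i}$ of Theorem 3.3, and the other $w_k$ are integers in $[-n_k,n_k]$.

A point outside $[0,2]^m$ is replaced by the nearest point of that cube. This does not increase its distance to any point of the cube.

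Each center contributes $O(B\mu(o)n^r)$ points. Moreover, $\sum_o\mu(o)\le\sum_o\prod_io_i^{1/m}=O(1)$ by summing geometric series. The design therefore has $O(Bn^r)$ points. From now on we assume that $\phi$ vanishes on it.

Call $p\in[1/n,7/4]^m$ *good for* $V$ if $\mu(p)\ge\frac1{32}$ or $\operatorname{dist}_p(\mu(p)\mathbf 1,V)\ge\frac1{32}$.

**Lemma 4.1.** (a) *If $p$ is good for $V'$, there is $p'\in p+V'$ with $\|p'-p\|_p\le1/8$ and $\phi(p')=O(1)$.*

(b) *If $p$ is good for both $V$ and $V'$, then $\phi(p)=O(\Lambda)$.*

*Proof.* Choose a center with $p\le o\le(1+\delta)p$ coordinatewise. Then $p-o=\sum_j\theta_jh_j$ with $\theta_j\in[0,1]$.

We first find a frame such that, for every $k$,

$$\operatorname{dist}_o\big(b_k,\ U+\operatorname{span}(b_1,\dots,b_{k-1})\big)\ge c.\tag{4.3}$$

Here $U=V'$ in part (a), and $U$ is each of $V,V'$ in part (b). If $\mu(p)<1/32$, take $b_1=\mu(o)\mathbf 1$, which satisfies (4.3) because $p$ is good.

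Choose all remaining vectors in order, working in the coordinates $v_i/o_i$. The subspaces to be avoided are proper, so they lie in hyperplanes with normals $\eta,\eta'$ of unit $\ell^1$ norm. Pick $i,i'$ with $|\eta_i|,|\eta'_{i'}|\ge1/m$. Then $e_i$, $e_{i'}$, or (when $i\ne i'$) $e_i+e_{i'}$ has inner product of magnitude at least $1/(2m)$ with both normals. This gives (4.3). Whether or not $\mu(p)<1/32$, each $b_k/n_k$ has Euclidean length $O(1/n)$.

Let $\Pi$ be the span of the frame, and let $[v]_k$ denote the coordinates of $v\in\Pi$ in the basis $b_k/n_k$. Let $\pi'$ be the projection onto $\Pi$ along $V'$, and in part (b) let $\pi$ be the projection along $V$. Applying (4.3) for $k=r,\dots,1$ gives

$$|[\pi v]_k|,\ |[\pi'v]_k|\le Cn_k\|v\|_o,$$

with $C$ independent of $\delta$. Consequently every point at which we evaluate $f$ or $f'$ below, apart from nearby design points, is within $C\delta$ of $p$ in $\|\cdot\|_p$. Likewise every vector of $\Pi$ used below has $k$th coordinate at most $C\delta n_k$ in magnitude. We fix $\delta$ so that $C\delta\le1/8$. These points then lie in $[0,2]^m$. Those in $o+\Pi$ are within $O(1/n)$ of a design point of the first type, so $\phi=O(1)$ there.

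Taking $p'=o+\pi'(p-o)$ proves (a).

For (b), define

$$\Delta_j=\pi'h_j-\pi h_j,\qquad x_0=o+\pi(p-o),\qquad x_j=x_{j-1}+\theta_j\Delta_j,$$

so that $x_m=p'$. Then $f(p)=f(x_0)+O(1)$ and $f'(p)=f'(x_m)+O(1)=f(x_m)+O(1)$. It therefore suffices to show, for each $j$ with $\Delta_j\ne0$, that

$$g(s):=f(x_{j-1}+s\Delta_j),\qquad s\in[-1,3],$$

varies by $O(\Lambda)$ on $[0,1]$.

Choose $i$ maximizing $|[\Delta_j]_i|$, and let $\omega$ be the sign of this coordinate. Let $K=\lceil|[\Delta_j]_i|\rceil$. Let $z$ and $a$ be integers nearest to $\omega[x_{j-1}-o]_i$ and $-\omega[\pi h_j]_i$, respectively. These are valid parameters for $Y_{n_i}$. We show that each move changes $g$ by $O(1)$.

A step changes each coordinate of the argument of $f$ by at most one. It thus moves the argument by $O(1/n)$ and changes $g$ by $O(1)$.

For a jump from $s$ to $s+y$, consider the point

$$\zeta=x_{j-1}+s\Delta_j+y(h_j-\pi h_j)=x_{j-1}+(s+y)\Delta_j+y(h_j-\pi'h_j).$$

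Since $h_j-\pi h_j\in V$, the first expression gives $f(\zeta)=g(s)+O(1)$. Since $h_j-\pi'h_j\in V'$ and $\phi=O(1)$ at $x_{j-1}+(s+y)\Delta_j$, the second gives $f'(\zeta)=g(s+y)+O(1)$. Furthermore, $\zeta=o+v+yh_j$ with $v\in\Pi$ and

$$[v]_i=\omega(z+Ks+ay)+O(1).$$

As $y$ is available at $s$, the point $\zeta$ is within $O(1/n)$ of a design point of the second type. So $\phi(\zeta)=O(1)$, and the jump changes $g$ by $O(1)$.

Theorem 3.3 now proves (b), because $n_i\le2n$ implies $\Lambda(n_i,B)=O(\Lambda)$. □

**4.2. The Boundary.** A point near the boundary need not be good. We handle it by making it one vertex of a parallelogram whose other three vertices are covered by Lemma 4.1.

**Theorem 4.2.** *If the spectrum is two-level, then for every $B\ge1$ there is a design with*

$$|\mathcal X|\le CBN\qquad\text{and}\qquad\operatorname{err}(\mathcal X)\le C\,\epsilon\,\Lambda(\kappa,B).$$

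*Proof.* We first show that $\phi(x)=O(\Lambda)$ for $x\in[0,1]^m$. By (4.1) we may assume $x\in[2/n,1]^m$. For $t\in[0,1/4]$ let $x(t)=x+t\mathbf 1$ and

$$\tau_V(t):=\operatorname{dist}_{x(t)}(t\mathbf 1,V)=\min_{v\in V}\max_i\frac{t\,|1-v_i|}{x_i+t}.$$

This function is continuous and nondecreasing, with $\tau_V(0)=0$. Let $s$ be the largest number in $[0,1/8]$ with $\tau_V(s)\le1/16$, and define $s'$ likewise for $V'$. By symmetry we may assume $s'\le s$.

We claim that

$$s\le t\le\tfrac14\ \text{ and }\ \|p-x(t)\|_{x(t)}\le\tfrac13\quad\Longrightarrow\quad p\text{ is good for }V.\tag{4.4}$$

Indeed, $\frac23x(t)\le p\le\frac43x(t)$, so $p\in[1/n,7/4]^m$ and $\mu(p)\ge2t/3$. If $t\ge1/8$, this proves the claim. Otherwise $\tau_V(t)\ge1/16$, and

$$\operatorname{dist}_p(\mu(p)\mathbf 1,V)\ge\tfrac23\cdot\tfrac34\,\tau_V(t)\ge\tfrac1{32}.$$

The same implication holds for $s'$ and $V'$.

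Choose $u\in V$ and $u'\in V'$ with

$$\|u-s\mathbf 1\|_{x(s)}\le\tfrac1{16},\qquad\|u'-s'\mathbf 1\|_{x(s')}\le\tfrac1{16}.$$

The point $x+u'$ is good for $V'$. Lemma 4.1(a) therefore gives $v\in V'$ with

$$\phi(x+v)=O(1),\qquad\|v-s'\mathbf 1\|_{x(s')}\le\tfrac1{16}+\tfrac18\cdot\tfrac{17}{16}\le\tfrac14.$$

Apply (4.4) and its analogue for $V'$ with $t=s$ and with $t=s+s'$. As $\frac1{16}+\frac14<\frac13$, both $x+u$ and $x+u+v$ are good for both subspaces. By Lemma 4.1(b), $\phi=O(\Lambda)$ at these two points. Since $f$ changes by $O(1)$ along $u$ and $f'$ changes by $O(1)$ along $v$,

$$\phi(x)=\phi(x+u)+\phi(x+v)-\phi(x+u+v)+O(1)=O(\Lambda).$$

The union of $2^m$ reflected copies of the design gives this bound on all of $[0,2]^m$. Placing that union in each subcube of $\mathcal D$ uses $O(Bn^r\ell_m^{-m})=O(BN)$ points. Multiplying function values by $\epsilon$ completes the proof. □

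## 5. Complexity of Low Rank Approximation.

The functions whose $\epsilon$-Lipschitz matrix has rank at most $r$ and spectral norm at most one form the class $\mathcal F_\epsilon(1,\dots,1,0,\dots,0)$, with $r$ ones. For $\epsilon<1$ this spectrum is two-level, with $N=\epsilon^{-r}$ and $\kappa=1/\epsilon$.

**Corollary 5.1.** *Let $1\le r<m$.*

(a) *For each fixed $A\ge C$ and all sufficiently small $\epsilon$, the least size $M$ of a design with error at most $A\epsilon$ on this class satisfies*

$$\tfrac12\,\epsilon^{-r-\exp(-CA)}\le M\le C\,\epsilon^{-r-\exp(-cA)}.$$

(b) *For every $M\ge C$, one design of at most $M$ points determines every noise-free Lipschitz function whose matrix has rank at most $r$ and norm at most one to within $CM^{-1/r}\log\log M$.*

*Proof.* For the lower bound in (a), take $2B=\kappa^{\exp(-CA)}$ in Theorem 2.5. Then $B\ge1$ for small $\epsilon$, and $\Lambda\ge CA$, so the error exceeds $A\epsilon$ when $C$ is large. For the upper bound, take $B=\kappa^{\exp(-cA)}$ in Theorem 4.2. Then $\Lambda\le2+cA$, so the error is at most $A\epsilon$ when $c$ is small and $A$ is large. For (b), apply Theorem 4.2 with $B=1$ and $\epsilon=(C/M)^{1/r}$. □

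## 6. Discussion.

For $\epsilon$-Lipschitz functions and growing $\kappa$, the covering number guarantee cannot be matched up to constants by a fixed design that does not know the singular vectors. For two-level spectra the loss is exactly of order (1.2). With the designs of Theorem 4.2, any member of $\mathcal F_\epsilon(\sigma)$ that fits the data is an approximation of this quality. Hokanson and Constantine observe that low-rank matrices fitted to samples can be spurious [9, subsec. 2.3]. On these designs, a fit that respects the given singular values is accurate even when its active subspace is wrong.

Several questions remain open. We have not matched Theorem 2.5 for spectra with three or more levels. The lower bound uses the noise allowance in (1.1), so we do not know whether the factor $\log\log M$ in Corollary 5.1(b) is necessary. The lower bound also does not address adaptive sampling or randomized error criteria. Finally, our results count samples only: the constants are large, and we give no efficient algorithm for finding a consistent matrix.
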